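\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Group LASSO and Its Unrolled Network Attain the Quadratic Scaling Law of Massive Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In grant-free massive access, a base station with $M$ antennas must find $N_a$ active devices from preambles of length $L$. Compressed sensing methods, such as group LASSO and the networks that unroll its iterative shrinkage thresholding algorithm (ISTA), are commonly regarded as limited to $N_a\le L$. The guarantee of Shi, Choi, Shi and Zhou for these networks needs $N_a=O(\sqrt L)$. Detecting on the order of $L^2$ devices has been seen as the advantage of covariance-based methods. We prove that group LASSO has the same capability. At quadratic load and with an explicit regularization parameter, it agrees with covariance-based non-negative least squares up to second-order terms. For Gaussian and binary preambles, comparable received powers and a constant active fraction, it misclassifies a vanishing fraction of devices whenever $L\ll N_a\le cL^2$, $M\ge CL$ and $M\gg(N_a/L)^2$. The orders $L^2$ and $(N_a/L)^2$ are optimal. We also obtain error-free detection at quadratic load, and a quadratic law for Zadoff--Chu preambles. Finally, we prove that at quadratic load the unrolled network, with two scalars per layer, reaches any fixed accuracy $\varepsilon$ in $O(\log L\,\log(1/\varepsilon))$ layers, whereas ISTA needs $\Omega(L)$ iterations.
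\end{abstract}

\section{Introduction}
A cell serving the Internet of Things contains a large number $N$ of devices, of which $N_a$ have data to send in a given block. Under grant-free access these devices transmit preambles of length $L$, and a base station (BS) with $M$ antennas must work out who transmitted and over which channels. This task is called joint activity detection and channel estimation (JADCE). The coherence time caps $L$, so the basic question about a JADCE method is how many active devices it can handle for a given $L$.

One family of methods treats the channel matrix as a row-sparse unknown and applies compressed sensing (CS). It includes approximate message passing \cite{liuyu} and group LASSO \cite{yuanlin,jiang}, which can be solved by the group-sparse iterative shrinkage thresholding algorithm (ISTA-GS). Building on learned ISTA \cite{lista,chen18,alista}, Shi, Choi, Shi and Zhou \cite{shi} unrolled ISTA-GS into three networks, named LISTA-GS, LISTA-GSCP and ALISTA-GS. They proved linear convergence of the last two under a coherence condition, which restricts the load to $N_a=O(\sqrt L)$ when $N\ge2L$. The probabilistic analyses of group LASSO in \cite{eldar,obozinski} allow more devices, but also stay below $L$.

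A second family fits the received powers to the sample covariance \cite{pal,hjc}. The authors in \cite{fengler} proved that non-negative least squares (NNLS) can identify on the order of $L^2$ devices, up to logarithmic factors. This is the \emph{quadratic scaling law}. The authors in \cite{csly} gave the exact condition under which the powers are identifiable. The quadratic law is usually presented as what separates the covariance approach from the CS approach \cite{fengler,wang}.

Two earlier lines of work lie between these families. First, the row norms of a group LASSO solution are known to minimize a convex function of the sample covariance \cite{steffens,hc}. This estimator was considered as a detector in \cite{hjc}, where the scaling law concerns NNLS. These are the closest results to ours. They do not show that the row norms estimate the powers when $N_a>L$, and we know of no such guarantee. Second, thresholding matched-filter energies \cite{gribonval} is known to work beyond $N_a=L$ \cite{ramesh}. It does not cancel interference, which leaves a relative error of order $\sqrt N/L$ for Gaussian preambles. This error does not vanish at quadratic load.

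\subsection{Contributions}
We show that the estimator and the architecture studied in \cite{shi} already attain the quadratic law.
\begin{itemize}
\item We prove a deterministic comparison between group LASSO and NNLS for an arbitrary preamble matrix (Theorem~\ref{t:eq}). At quadratic load, group LASSO therefore succeeds wherever the identifiability condition of \cite{csly} holds with a margin.
\item We bound the error of group LASSO at all loads between $L$ and $L^2$, with the optimal order of antennas once $M\ge CL$ (Theorem~\ref{t:law}). We also prove error-free detection at quadratic load (Theorem~\ref{t:exact}) and treat Zadoff--Chu preambles (Corollary~\ref{c:zc}).
\item We give a step-size schedule for which the unrolled network converges linearly at quadratic load, in blocks of $O(\log L)$ layers. ISTA-GS needs $\Omega(L)$ iterations on the same instances (Theorem~\ref{t:net}).
\end{itemize}

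\subsection{Organization and Notations}
Section~\ref{s:model} sets up the problem. Section~\ref{s:gl} analyzes group LASSO, Section~\ref{s:net} analyzes the network, and Section~\ref{s:end} concludes. The remaining proofs are in the appendices.

We write $A^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Inner products are real: $\ip AB=\Re\tr(A^*B)$. The rows of $X$ are $x_n$, and $\psi(X)=(\|x_n\|)_{n\le N}$. The columns of $S$ are $s_n$, and $S_T$ consists of those with $n\in T$. Positive constants $c,C$ may change from line to line. They are absolute in Theorem~\ref{t:eq} and Lemma~\ref{l:key}, and elsewhere depend only on the constant $K$ of Assumption~\ref{a:1}. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{System Model and Problem Formulation}\label{s:model}
\subsection{System Model}
The BS observes
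\begin{equation}
Y=SX^\natural+Z\in\C^{L\times M},
\end{equation}
where the preamble matrix $S\in\C^{L\times N}$ has unit-norm columns. Device $n$ has an unknown received power $b_n\ge0$, and it is active when $b_n>0$. Under Rayleigh fading, the entries of $X^\natural$ and $Z$ are independent, with $X^\natural_{nm}\sim\mathcal{CN}(0,b_n/M)$ and $Z_{\ell m}\sim\mathcal{CN}(0,\sigma^2/M)$. We scale $Y$ so that $\sigma^2+\|b\|_1/L=1$. For $w\in\R^N$ define
\[
\cS(w)=\sum_n w_ns_ns_n^*,\qquad \cA(w)=\sum_n w_n\Big(s_ns_n^*-\frac IL\Big).
\]
Then $\|\cS(w)\|_F^2=\|\cA(w)\|_F^2+(\sum_nw_n)^2/L$, and
\begin{equation}
\Sigma:=\E YY^*=\sigma^2I+\cS(b)=I+\Delta,\qquad \Delta=\cA(b).
\end{equation}
The sampling error $\epsilon=\|YY^*-\Sigma\|_F$ satisfies $\E\epsilon^2=L^2/M$.

\begin{assumption}\label{a:1}
For a constant $K\ge1$:
\begin{itemize}
\item[(A1)] $L\le N\le KL^2$, $\|b\|_1\ge L/K$ and $\|b\|_\infty\le KL/N$.
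\item[(A2)] $\|\Delta\|\le K\sqrt{L/N}$, $\|\cA(w)\|_F\le K\|w\|$ for all $w$, and $\|S_T\|^2\le K(1+|T|^{3/4}N^{1/4}/L)$ for all $T$.
\item[(A3)] $\kappa\ge1/K$, where $\kappa=\min\{\|\cS(\delta)\|_F:\ \|\delta\|=1,\ \delta_n\ge0\text{ whenever }b_n=0\}$.
\end{itemize}
\end{assumption}

The conditions on $b$ in (A1) hold when a constant fraction of the devices is active, their powers are comparable, and the total signal-to-noise ratio is bounded below. They imply $N_a\asymp N$ and $\|b\|\asymp L/\sqrt N$. We call $S$ \emph{Gaussian} if its columns are independent and uniform on the unit sphere of $\C^L$, and \emph{binary} if its entries are independent and uniform on $\{\pm L^{-1/2}\}$. In both cases $b$ is chosen independently of $S$.

\begin{proposition}\label{p:rand}
Let $S$ be Gaussian or binary, and let (A1) hold with constant $K_0$. There are $K$ and $c_1>0$, depending only on $K_0$, such that the following holds with probability tending to one as $L\to\infty$. Condition (A2) is satisfied, and so is (A3) if $N_a\le c_1L^2$.
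\end{proposition}
\begin{proof}See Appendix~\ref{ap:rand}.\end{proof}

For $w\ge0$, write $\cS(w)=\int_0^{\|w\|_\infty}S_{T_y}S_{T_y}^*\,dy$ with $T_y=\{n:w_n>y\}$. Since $|T_y|\le\min\{|\supp w|,\|w\|^2/y^2\}$, condition (A2) gives
\begin{equation}\label{e:cake}
\|\cS(w)\|\le K\|w\|_\infty+3K\|w\|\,(N|\supp w|)^{1/4}/L .
\end{equation}

\subsection{Problem Formulation}
Group LASSO returns a minimizer $\hat X$ of
\begin{equation}\label{e:gl}
f(X)=\tfrac12\|Y-SX\|_F^2+\lambda\sum_n\|x_n\|,\qquad X\in\C^{N\times M}.
\end{equation}
We use
\begin{equation}\label{e:lam}
\lambda=1-(1+\xi)\frac{1-\sigma^2}{2}\in\Big[\frac14,1\Big],\qquad |\xi|\le\frac12 .
\end{equation}
The nominal choice is $\xi=0$, that is, $\lambda=(1+\sigma^2)/2$. It requires only the total received power and the noise level. The parameter $\xi$ accounts for errors in these two numbers.

When $N_a>L$, even a receiver that knows $b$ cannot recover $X^\natural$. Its minimum mean-squared error estimate is $X^{\rm or}=\diag(b)S^*\Sigma^{-1}Y$. We therefore measure the error of an output $X$ by
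\begin{equation}
\err(X)=\frac{\|2\psi(X)-b\|+\|2X-X^{\rm or}\|_F}{\|b\|}.
\end{equation}
Suppose all active powers are at least $\beta$, and declare device $n$ active when $\|x_n\|>\beta/4$. This rule makes at most $4(\|b\|_\infty/\beta)^2\err(X)^2N_a$ mistakes.

\subsection{Prior Work}
Let $\eta_\theta$ map each row $x$ to $(1-\theta/\|x\|)_+x$. We study the network
\begin{equation}\label{e:net}
X^{k+1}=\eta_{\theta^k}\big(X^k+\gamma^kS^*(Y-SX^k)\big),\qquad X^0=0 .
\end{equation}
This is LISTA-GSCP \cite{shi} with weights $W^k=\gamma^kS$, and it has the same two scalars per layer as ALISTA-GS. We apply it to complex rows directly, a variant left for future work in \cite{shi}. ISTA-GS is the case $\gamma^k=\alpha:=\|S\|^{-2}$ and $\theta^k=\lambda\alpha$.

The NNLS estimate $\hat b$ \cite{fengler} minimizes $\|YY^*-\sigma^2I-\cS(w)\|_F$ over $w\ge0$. The fitted covariance is the projection of $YY^*$ onto a convex set that contains $\Sigma$, so
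\begin{equation}\label{e:nnls}
\kappa\|\hat b-b\|\le\|\cS(\hat b-b)\|_F\le\epsilon .
\end{equation}
The condition $\kappa>0$ is the identifiability condition of \cite{csly}. If it fails, a different power vector gives $Y$ the same distribution.

\section{Group LASSO Beyond the Preamble Length}\label{s:gl}
\subsection{Main Results}
The first result is deterministic and does not need the scaling $\sigma^2+\|b\|_1/L=1$.

\begin{theorem}[Comparison with NNLS]\label{t:eq}
Let $S$ have unit-norm columns, and let $b\ge0$, $\sigma^2\in[0,1]$ and $Y$ be arbitrary. Put $\Sigma=\sigma^2I+\cS(b)$, $\Delta=\Sigma-I$, $\epsilon=\|YY^*-\Sigma\|_F$ and $\lambda=(1+\sigma^2)/2$. If
\[
\rho:=\|\Delta\|\,\|\Delta\|_F+\epsilon^2\le c,
\]
then all solutions $\hat X$ and $\hat b$ satisfy $\|\cS(2\psi(\hat X)-\hat b)\|_F\le C\rho$. Consequently,
\begin{equation}\label{e:eq}
\kappa\,\|2\psi(\hat X)-b\|\le\|\cS(2\psi(\hat X)-b)\|_F\le\epsilon+C\rho .
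\end{equation}
\end{theorem}

Under (A1) and (A2) with $N\asymp L^2$, we have $\|b\|\asymp1$, and $\rho$ is of order at most $L^{-1/2}+L^2/M$. For $L^2\ll M\ll L^3$, the two fitted covariances thus differ by much less than the sampling error $L/\sqrt M$. Moreover, given enough antennas, group LASSO recovers $b$ with vanishing relative error whenever $\kappa\gg L^{-1/2}$.

\begin{theorem}[Scaling law]\label{t:law}
Let Assumption~\ref{a:1} hold, let $M\ge CL$, and let $z\ge1$. With probability at least $1-z^{-2}-2e^{-cM}$, for every $\xi$ such that
\[
\epsilon_0:=\sqrt{\frac L{N_a}}+\frac{zN_a}{L\sqrt M}+|\xi|\le c,
\]
every minimizer of \eqref{e:gl} satisfies $\err(\hat X)\le C\epsilon_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:law}.\end{proof}

\begin{remark}[Optimality]
If $N_a>L^2$, the matrices $s_ns_n^*$ of the active devices are linearly dependent, so $\kappa=0$. Next, suppose that all powers except $b_n$ are revealed, and let $N\ge CL$. Then $\Sigma-b_ns_ns_n^*\succeq I/2$. The Kullback--Leibler divergence between the laws of $Y$ with and without device $n$ is therefore at most $2Mb_n^2\le CM(L/N_a)^2$. No test has vanishing error probabilities unless $M\gg(N_a/L)^2$. Related converse results appear in \cite{ramesh}.
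\end{remark}

With a logarithmic surplus of antennas, every power is estimated accurately.

\begin{theorem}[Error-free detection]\label{t:exact}
There is an absolute constant $c_0>0$ with the following property. Let $S$ be Gaussian or binary, let (A1) hold with $L^2/K\le N\le c_0L^2$, and let $\xi=0$. If $L\to\infty$ and $M/(L\log L)^2\to\infty$, then
\[
\|2\psi(\hat X)-b\|_\infty/\|b\|_\infty\to0\quad\text{in probability.}
\]
In particular, if the active powers are comparable, all $N$ devices are classified correctly with probability tending to one.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:exact}.\end{proof}

\begin{corollary}[Zadoff--Chu preambles]\label{c:zc}
Let $L$ be an odd prime, and let $S$ consist of all cyclic shifts of at least $L/K$ Zadoff--Chu sequences with distinct roots. Let the devices be active independently with a fixed probability $p\in(0,1/2)$ and have equal powers. If $\sigma^2\le1-1/K$, $\xi=0$, $L\to\infty$ and $M/L^2\to\infty$, then $\|2\psi(\hat X)-b\|_1/\|b\|_1\to0$ in probability. Hence $o(N_a)$ devices are misclassified.
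\end{corollary}
\begin{proof}See Appendix~\ref{ap:zc}.\end{proof}

\subsection{A Decomposition of the Objective}
Put $B(t)=\lambda I+\cS(t)$. Fix a matrix $V\in\C^{L\times M}$ and a vector $t^\circ\ge0$, and let
\[
u_n=s_n^*V,\qquad X^\circ=\diag(t^\circ)S^*V,\qquad E^\circ=B(t^\circ)V-Y .
\]
With any $X$ we associate $t=\psi(X)$, $\delta=t-t^\circ$, the matrix $G$ with rows $g_n=x_n-t_nu_n$, and
\[
\Phi=\sum_{n:\,t_n>0}\frac{\|g_n\|^2}{2t_n},\qquad E=SX-Y+\lambda V .
\]
Direct expansion gives
\begin{align}
E&=\cS(\delta)V+SG+E^\circ,\label{e:E}\\
f(X)-f_0&=\tfrac12\|E\|_F^2+\lambda\sum_n\big(t_n-\ip{x_n}{u_n}\big)\label{e:f1}\\
&=\tfrac12\|E\|_F^2+\lambda\Phi-\tfrac\lambda2\ip{VV^*-I}{\cS(t)},\label{e:f2}
\end{align}
where $f_0$ does not depend on $X$.

These identities explain our results. Take $V=(YY^*)^{-1/2}Y$. Then $\Phi$ penalizes the departure of each row from the ray through $u_n$. On these rays, the cost is $\frac12\|B(t)-(YY^*)^{1/2}\|_F^2$. Thus group LASSO is a penalized NNLS fit to the \emph{square root} of the sample covariance. In heavy overload the interference is nearly white, so this square root is nearly $(I+YY^*)/2$.

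We will often use two elementary bounds. If $w\ge0$, the rows $d_n$ of $D$ vanish outside $\supp w$, and $A$ is arbitrary, then
\begin{equation}\label{e:cs}
\|SD\|_F^2\le\|\cS(w)\|\sum_{n\in\supp w}\frac{\|d_n\|^2}{w_n},\qquad \sum_nw_n\|s_n^*A\|^2\le\|\cS(w)\|\,\|A\|_F^2 .
\end{equation}
In particular, $\|SG\|_F^2\le2\|\cS(t)\|\Phi$.

\begin{lemma}\label{l:key}
Let $\lambda\in[1/4,1]$ and $VV^*\succeq I/4$. Suppose that $\zeta\ge\|E^\circ\|_F$ and
\begin{equation}\label{e:zeta}
\ip{VV^*-I}{\cS(w-t^\circ)}\le\zeta\,\|\cS(w-t^\circ)\|_F\quad\text{for all }w\ge0 .
\end{equation}
Then every minimizer of $f$ satisfies, with $a=\|\cS(\delta)\|_F$,
\[
\Phi\le2\zeta(\zeta+a),\qquad a\le C\big(1+\|\cS(t)\|\big)\zeta .
\]
If also $\|\cS(t^\circ)\|\le2$ and $\zeta\le c$, then $a\le C\zeta$.
\end{lemma}
\begin{proof}
We have $\|u\|-\|u\|^2\le(1-\|u\|^2)/2$ for every $u$. Hence \eqref{e:f1} gives
\[
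f(X^\circ)-f_0\le\tfrac12\zeta^2-\tfrac\lambda2\ip{VV^*-I}{\cS(t^\circ)} .
\]
Comparing with \eqref{e:f2} at a minimizer, we get $\|E\|_F^2+2\lambda\Phi\le\zeta^2+\zeta a$. This proves the first claim. By \eqref{e:E} and \eqref{e:cs},
\[
\frac a2\le\|\cS(\delta)V\|_F\le\zeta+\|E\|_F+\sqrt{2\|\cS(t)\|\Phi}\le C\sqrt{1+\|\cS(t)\|}\,\big(\zeta+\sqrt{\zeta a}\big).
\]
Solving for $a$ proves the second claim. The last one follows from $\|\cS(t)\|\le2+a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eq}]
Write $\sigma^2I+\cS(\hat b)=I+\hat\Delta$ and $\Gamma=YY^*-I-\hat\Delta$. The projection property gives $\|\hat\Delta-\Delta\|_F\le\epsilon$ and $\|\Gamma\|_F\le\epsilon$, as well as $\ip\Gamma{\cS(w-\hat b)}\le0$ for all $w\ge0$.

Take $t^\circ=\hat b/2$. Then $B:=B(t^\circ)=I+\hat\Delta/2$. Take $V=B^{-1}Y$, so that $E^\circ=0$ and
\[
VV^*-I=B^{-1}\big(\Gamma-\hat\Delta^2/4\big)B^{-1}.
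\]
Since $\|\Delta\|$ and $\epsilon$ are at most $\sqrt\rho$, a small $c$ ensures that $VV^*\succeq I/4$ and $\|\cS(t^\circ)\|\le2$. Moreover,
\[
\|VV^*-I-\Gamma\|_F\le C\big(\|\hat\Delta\|\epsilon+\|\hat\Delta^2\|_F\big)\le C\big(\|\Delta\|\|\Delta\|_F+\|\Delta\|\epsilon+\epsilon^2\big)\le C\rho .
\]
Thus \eqref{e:zeta} holds with $\zeta=C\rho$, and Lemma~\ref{l:key} proves the first claim. Combining it with \eqref{e:nnls} and the definition of $\kappa$ gives \eqref{e:eq}.
\end{proof}

\section{Convergence Analysis}\label{s:net}
At quadratic load the objective has curvature of order $L$ in some directions, notably the one that changes the total power. This forces the step size $\alpha\asymp1/L$ of ISTA-GS. The directions that distinguish active from inactive devices have curvature of order one. Learned step sizes \cite{ablin} can exploit this gap. Mixing short and long steps is known to help for quadratic and smooth multiscale objectives \cite{oymak,kelner}. We borrow that idea, but our objective is nonsmooth and needs a different analysis.

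\begin{theorem}[Convergence rate at quadratic load]\label{t:net}
Let Assumption~\ref{a:1} hold with $N\ge L^2/K$, and let $L\to\infty$, $M/L^2\to\infty$ and $\xi\to0$. There are constants $\bar\gamma,C_1,C,c>0$, depending only on $K$, with the following properties.
\begin{itemize}
\item[(i)] Let $m=\lceil C_1\log L\rceil$. In \eqref{e:net}, repeat a block of $3m$ layers with $\gamma^k=\alpha$ followed by one layer with $\gamma^k=\bar\gamma$, and set $\theta^k=\lambda\gamma^k$. For every fixed $j$, with probability tending to one,
\[
\err\big(X^{j(3m+1)}\big)\le Ce^{-cj}+o(1).
\]
\item[(ii)] If $N_a\le N/2$, then with probability tending to one the iterates of ISTA-GS satisfy $\err(X^k)\ge c$ for all $k\le cL$.
\end{itemize}
\end{theorem}

The proof has four steps.
\begin{itemize}
\item[A.] \textbf{One layer.} We describe how a layer changes the row norms.
\item[B.] \textbf{Short steps.} They bring the directions of high curvature close to equilibrium.
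\item[C.] \textbf{The long step.} From such a state, it contracts the error.
\item[D.] \textbf{The whole network.} We iterate over blocks and compare with ISTA-GS.
\end{itemize}
In this section $O(\cdot)$ and $o(\cdot)$ may depend on the block index $j$, while $c$ and $C$ depend neither on $j$ nor on $\bar\gamma$. We take $L$ large, and a superscript $+$ marks a quantity after one layer.

\subsection{Dynamics of One Layer}
Let $V_0=\Sigma^{-1/2}Y$, which has independent $\mathcal{CN}(0,1/M)$ entries. With probability tending to one, $\|V_0V_0^*-I\|_F=o(1)$. The rest of the proof is deterministic on this event. Take
\[
V=(V_0V_0^*)^{-1/2}V_0,\qquad t^\circ=(1+\xi)b/2 .
\]
Then $VV^*=I$, $\|V-V_0\|_F=o(1)$ and $B(t^\circ)=I+(1+\xi)\Delta/2$. Since $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$,
\begin{equation}\label{e:bias}
\|B(t^\circ)-\Sigma^{1/2}\|_F\le\tfrac12\big(\|\Delta\|+|\xi|\big)\|\Delta\|_F .
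\end{equation}
As $\|b\|\asymp1$, it follows that $\|E^\circ\|_F=o(1)$ and $\err(X)\le Cd+o(1)$, where $d=\|X-X^\circ\|_F$. Assumption~\ref{a:1} also gives
\begin{equation}\label{e:op}
c/L\le\alpha\le L/N,\qquad \|\cS(w)\|\le\|\cA(w)\|_F+\|w\|_1/L\le C\|w\| .
\end{equation}

Each $u_n$ is now a unit vector. The function $\phi_n(x)=\|x\|-\ip x{u_n}$ is nonnegative, positively homogeneous and subadditive, and $\Phi=\sum_n\phi_n(x_n)$. By \eqref{e:f2}, $F:=f-f_0=\frac12\|E\|_F^2+\lambda\Phi$. A layer with step $\gamma$ and threshold $\lambda\gamma$ outputs the minimizer $X^+$ of
\[
\Psi(X')=\tfrac12\|E\|_F^2+\ip E{S(X'-X)}+\lambda\Phi(X')+\tfrac1{2\gamma}\|X'-X\|_F^2 .
\]
This function is $(1/\gamma)$-strongly convex, and $\Psi(X^\circ)\le F(X^\circ)+d^2/(2\gamma)$. Therefore
\begin{equation}\label{e:dist}
(d^+)^2\le d^2+\gamma\|E^\circ\|_F^2-2\gamma\min\Psi .
\end{equation}

For a matrix $A$, let $A_\perp=A-\ip AVV/L$. Note that $(\cS(w)V)_\perp=\cA(w)V$. Define
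\[
\omega=\ip EV/L,\qquad P=\big(\|E_\perp\|_F^2+2\lambda\Phi\big)^{1/2},\qquad q=\|E_\perp\|_F+\|E_\perp\|_F^2 .
\]
Then $2F=P^2+L\omega^2$. The scalar $\omega$ measures the error in total power, since \eqref{e:E} gives
\begin{equation}\label{e:om}
L\omega=\sum_n\delta_n-\Phi+\ip{E^\circ}V .
\end{equation}
Let $r_n=s_n^*(Y-SX)=\lambda u_n-s_n^*E=(\lambda-\omega)u_n-s_n^*E_\perp$, and put
\[
\nu_n=\|r_n\|-\lambda,\qquad \chi_n=t_n\|r_n\|-\ip{x_n}{r_n},\qquad \ell_n=t_n+\gamma\|r_n\|-\|x_n+\gamma r_n\| .
\]
Here $\chi_n$ and $\ell_n$ measure the misalignment of $x_n$ and $r_n$. Direct calculation gives
\begin{gather}
t_n^+=(t_n+\gamma\nu_n-\ell_n)_+,\qquad 0\le\ell_n\le\phi_n(x_n)+\gamma\phi_n(r_n),\label{e:row}\\
\chi_n=\lambda\phi_n(x_n)+t_n\phi_n(r_n)+\ip{s_n^*E}{g_n}.\label{e:chi}
\end{gather}
For a unit vector $u$, any $y$ and any $\mu>0$,
\begin{equation}\label{e:quad}
\|\mu u+y\|-\ip{\mu u+y}u\le4\|y\|^2/\mu .
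\end{equation}
Indeed, the left side is at most $\|y\|^2/\mu$ if $\|y\|\le\mu/2$, and it is always at most $2\|y\|$.

Suppose $\omega\le\lambda/2$. We have $\nu_n+\omega=\phi_n(r_n)-\ip{s_n^*E_\perp}{u_n}$. By \eqref{e:quad}, \eqref{e:cs} and \eqref{e:op}, $\sum_nw_n\phi_n(r_n)\le C\|w\|\|E_\perp\|_F^2$ for all $w\ge0$. Also $\sum_nw_n\ip{s_n^*E_\perp}{u_n}=\ip{E_\perp}{\cA(w)V}$ for all $w$. By duality, and then by \eqref{e:row} and $\sqrt N\le CL$,
\begin{gather}
\|\nu+\omega\mathbf 1\|\le Cq,\label{e:nu}\\
\|t^+-(t-\gamma\omega\mathbf 1)_+\|_1\le C\gamma Lq+\|\ell\|_1,\qquad \|\ell\|_1\le\Phi+C\gamma Lq .\label{e:shift}
\end{gather}

\subsection{Effect of the Short Steps}
Call a state \emph{admissible} if $d\le\|t^\circ\|+o(1)$, $-1\le\omega\le\lambda/4$ and $P=O(1)$. The state $X=0$ is admissible by \eqref{e:E} and \eqref{e:om}, because $\|t^\circ\|_1=(1-\lambda)L$.

\begin{lemma}\label{l:short}
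Apply $3m$ short steps to an admissible state. Throughout, $P=O(1)$, $\omega\le\lambda/2$, and $d$ increases by at most $o(1)$. From step $m$ on, $F=O(1)$. The final state satisfies
\begin{equation}\label{e:equil}
L|\omega|\le Cq+o(1),\qquad \sum_{n:\,t_n\le\alpha\sqrt m}\chi_n=o(1).
\end{equation}
\end{lemma}
\begin{proof}
For $\gamma=\alpha$ we have $\Psi\ge F\ge0$, so the claim about $d$ follows from \eqref{e:dist}. In particular, $\|t\|\le C$ throughout.

\emph{Step 1: a recursion for $P$.} Let $-2\le\omega\le\lambda/2$. Write $\omega\ip x{u_n}+\lambda\phi_n(x)=\pi_n(x)+\lambda'\phi_n(x)$, where
\[
(\pi_n(x),\lambda')=\begin{cases}(\omega\ip x{u_n},\ \lambda),&\omega\le0,\\ (\omega\|x\|,\ \lambda-\omega),&\omega>0.\end{cases}
\]
In both cases $\pi_n$ is convex. Let $\bar X$ minimize $\sum_n\pi_n(x_n')+\|X'-X\|_F^2/(2\alpha)$. In the first case $\bar x_n=x_n+w_nu_n$ with $w_n=\alpha|\omega|$. In the second case $\bar x_n=x_n-w_nu_n-(w_n/t_n)g_n$ with $w_n=\min\{t_n,\alpha\omega\}$, where $0/0=0$. In both cases $\Phi(\bar X)\le\Phi$ and $\|w\|\le C|\omega|$. By (A2), \eqref{e:cs} and \eqref{e:op},
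\[
\|(S(\bar X-X))_\perp\|_F\le C|\omega|+C\sqrt{|\omega|\Phi}.
\]
The inequality $\Psi(X^+)\le\Psi(\bar X)$ and strong convexity in the definition of $\bar X$ give
\[
\ip{E_\perp}{S(X^+-\bar X)}+\tfrac1{2\alpha}\|X^+-\bar X\|_F^2+\lambda'\Phi^+\le\lambda'\Phi .
\]
As $\|S\|^2=1/\alpha$, this implies $\|E_\perp+S(X^+-\bar X)\|_F^2+2\lambda'\Phi^+\le P^2$. Now $E^+_\perp=(E_\perp+S(X^+-\bar X))_\perp+(S(\bar X-X))_\perp$ and $\lambda/\lambda'\le1+C|\omega|$. Hence
\begin{equation}\label{e:P}
P^+\le\big(1+C\sqrt{|\omega|}\big)P+C|\omega| .
\end{equation}

\emph{Step 2: a recursion for $\omega$.} We claim that
\[
\sum_n(t_n-\alpha\omega)_+-\sum_nt_n=-(1-\vartheta)L\omega\quad\text{for some }\vartheta\in[0,1-c].
\]
For $\omega\le0$, take $1-\vartheta=\alpha N/L$. For $\omega>0$, the left side is $-\sum_n\min\{t_n,\alpha\omega\}\ge-L\omega$, and \eqref{e:om} gives $\|t\|_1\ge cL$. Since $\|t\|\le C$, the Cauchy--Schwarz inequality shows that at least $cL^2$ entries of $t$ exceed $\|t\|_1/(2N)\ge c/L$. This proves the claim. By \eqref{e:om} and \eqref{e:shift},
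\begin{equation}\label{e:rec}
|L\omega^+-\vartheta L\omega|\le Cq+\|\ell\|_1+|\Phi^+-\Phi| .
\end{equation}

Index the states of the block by $i=0,\dots,3m$. As long as $P=O(1)$, \eqref{e:shift}, \eqref{e:P} and \eqref{e:rec} give $\omega_i=\vartheta_i'\omega_0+O(1/L)$ with $0\le\vartheta'_i\le(1-c)^i$. Thus $-2\le\omega_i\le\lambda/2$ and $\sum_i\sqrt{|\omega_i|}\le C+o(1)$. Then \eqref{e:P} yields $P_i\le C(P_0+1)$, which closes the induction. Choose $C_1$ so that $(1-c)^m\le1/L$. For $i\ge m$ we get $L|\omega_i|=O(1)$ and $F=O(1)$.

\emph{Step 3: equilibrium.} Let $D_i=X_{i+1}-X_i$. A short step is a nonexpansive map, so $\|D_i\|_F$ is nonincreasing. Step $i$ lowers $F$ by at least $\|D_i\|_F^2/(2\alpha)$. Hence $\|D_i\|_F^2/\alpha=O(1/m)$ for $i\ge2m-1$.

Let $i\ge2m$. By the optimality condition of the previous layer, $H=(S^*S-I/\alpha)D_{i-1}$ is a subgradient of $F$ at $X_i$. It satisfies $\alpha\|H\|_F^2=O(1/m)$. If $x_n\ne0$, then $r_n=\lambda x_n/t_n-h_n$, where $h_n$ is the $n$-th row of $H$. Apply \eqref{e:quad} with $u=x_n/t_n$, and use $\|x_n+\alpha r_n\|\ge t_n+\alpha\ip{r_n}u$. This gives
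\[
\chi_n\le Ct_n\|h_n\|^2,\qquad \ell_n\le C\alpha\|h_n\|^2 .
\]
Both quantities vanish if $x_n=0$. This proves the second part of \eqref{e:equil}, and it shows that $\|\ell\|_1=O(1/m)$.

Moreover, $\|E^+-E\|_F=O(m^{-1/2})$ and $0\le F-F^+\le\|H\|_F\|D_i\|_F=O(1/m)$. So $\Phi$ and $q$ change by $O(m^{-1/2})$ per step. Iterating \eqref{e:rec} over the last $m$ steps gives
\[
L|\omega_{3m}|\le o(1)+\sum_{i=1}^m(1-c)^{i-1}\big(Cq_{3m}+O(im^{-1/2})\big)\le Cq_{3m}+o(1).\qedhere
\]
\end{proof}

\subsection{Effect of the Long Step}
\begin{lemma}\label{l:long}
Let $\bar\gamma$ be a sufficiently small constant. A layer with step $\bar\gamma$ maps the final state of Lemma~\ref{l:short} to an admissible state, and $(d^+)^2\le(1-c\bar\gamma)d^2+o(1)$.
\end{lemma}
\begin{proof}
Split the rows into
\[
T_1=\{t_n\le\alpha\sqrt m\},\qquad T_2=\{\alpha\sqrt m<t_n\le L^{-1/3}\},\qquad T_3=\{t_n>L^{-1/3}\}.
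\]
Let $G_i$ and $\Phi_i$ be the parts of $G$ and $\Phi$ on $T_i$. Since $\|t\|\le C$, we have $|T_2|\le CN/m$ and $|T_3|\le CL^{2/3}$. By \eqref{e:cake} and (A2), $\|\cS(t\mathbf 1_{T_2})\|=o(1)$ and $\|S_{T_3}\|\le C$. Together with \eqref{e:cs} and $\Phi=O(1)$, this gives
\begin{equation}\label{e:split}
\|SG_1\|_F\le C\sqrt{\Phi_1},\qquad \|SG_2\|_F=o(1),\qquad \|SG_3\|_F\le C\|G_3\|_F\le C .
\end{equation}

\emph{Step 1: a bound on $E$ that is independent of the block.} By \eqref{e:om}, $\sum_n\delta_n=o(\sqrt L)$, so $\|\cS(\delta)\|_F\le C$. By \eqref{e:chi} and \eqref{e:equil}, $\ip E{SG_1}\le\sum_{T_1}\chi_n=o(1)$. Taking the inner product of \eqref{e:E} with $E$, we obtain $\|E\|_F^2\le C\|E\|_F+o(1)$. With \eqref{e:nu} and \eqref{e:equil}, we conclude that
\begin{equation}\label{e:Eb}
\|E\|_F\le C,\qquad \|\nu\|\le C\|E\|_F+o(1).
\end{equation}

\emph{Step 2: a lower bound on $\min\Psi$.} Write $\min\Psi=\frac12\|E\|_F^2+\sum_n\Psi_n$, where
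\[
\Psi_n=\min_{x'}\Big\{\ip{s_n^*E}{x'-x_n}+\lambda\phi_n(x')+\tfrac1{2\bar\gamma}\|x'-x_n\|^2\Big\}.
\]
We have $\ip{s_n^*E}{x'}+\lambda\phi_n(x')=\lambda\|x'\|-\ip{r_n}{x'}$. This is at least $-\nu_n\|x'\|$, and it equals $\chi_n-\nu_nt_n$ at $x'=x_n$. Since $\|x'-x_n\|\ge|\|x'\|-t_n|$,
\[
\Psi_n\ge\lambda\phi_n(x_n)-\chi_n-\bar\gamma\nu_n^2/2 .
\]
On $T_1$, the terms $\lambda\phi_n(x_n)-\chi_n$ sum to $\lambda\Phi_1-o(1)$. On $T_2$, by \eqref{e:chi}, they sum to $-\sum_{T_2}t_n\phi_n(r_n)-\ip E{SG_2}$. This is $o(1)$ by \eqref{e:cs} and \eqref{e:split}, because $\phi_n(r_n)\le C\|s_n^*E\|^2$.

On $T_3$ we use Young's inequality instead. For $\bar\gamma\le1$,
\[
\Psi_n\ge-\bar\gamma\|s_n^*E\|^2+\min_{x'}\big\{\lambda\phi_n(x')+\tfrac14\|x'-x_n\|^2\big\}\ge-\bar\gamma\|s_n^*E\|^2+c\|g_n\|^2 .
\]
To see the last inequality, recall that $t_n\le C$. If $\|x'\|>2t_n$, then $\|g_n\|\le2t_n\le2\|x'-x_n\|$. Otherwise $\|g_n\|\le(4t_n\phi_n(x'))^{1/2}+2\|x'-x_n\|$, because $x\mapsto x-\|x\|u_n$ is $2$-Lipschitz.

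Summing over all rows and using \eqref{e:Eb}, we get
\begin{equation}\label{e:low}
\min\Psi\ge\big(\tfrac12-C\bar\gamma\big)\|E\|_F^2+\lambda\Phi_1+c\|G_3\|_F^2-o(1).
\end{equation}

\emph{Step 3: contraction.} By (A3), \eqref{e:E} and \eqref{e:split},
\[
\|\delta\|\le K\|\cS(\delta)V\|_F\le C\big(\|E\|_F+\sqrt{\Phi_1}+\|G_3\|_F\big)+o(1).
\]
Also $d\le\|\delta\|+\|G\|_F$ and $\|G_1\|_F^2+\|G_2\|_F^2\le2L^{-1/3}\Phi=o(1)$. If $C\bar\gamma\le1/4$, then \eqref{e:low} gives $\min\Psi\ge cd^2-o(1)$. The contraction now follows from \eqref{e:dist}.

\emph{Step 4: admissibility.} We have $x_n^+=t_n^+(x_n+\bar\gamma r_n)/(t_n^++\bar\gamma\lambda)$. Hence $\phi_n(x_n^+)\le\phi_n(x_n)+t_n^+\phi_n(r_n)/\lambda$. Since $\|t^+\|\le C$, \eqref{e:cs} and \eqref{e:op} give $\Phi^+\le\Phi+C$. Then \eqref{e:E} gives $\|E^+_\perp\|_F=O(1)$, so $P^+=O(1)$. Finally, \eqref{e:om}, \eqref{e:shift} and \eqref{e:Eb} give $|\omega^+|\le C\bar\gamma+o(1)$. This is at most $\lambda/4$ for small $\bar\gamma$.
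\end{proof}

\subsection{Error Bound for the Whole Network}
Fix $\bar\gamma$ as in Lemma~\ref{l:long}. Starting from $X^0=0$, apply Lemmas~\ref{l:short} and~\ref{l:long} to $j$ blocks. This gives $d^2\le(1-c\bar\gamma)^j\|t^\circ\|^2+o(1)$, which proves Theorem~\ref{t:net}(i).

For part (ii), Lemma~\ref{l:short} and the monotonicity of $F$ show that $P\le C$ and $\omega\le\lambda/2$ at every iteration of ISTA-GS. Let $\omega_k$ be the value of $\omega$ at $X^k$, and define scalars $y_0=0$ and $y_{k+1}=(y_k-\alpha\omega_k)_+$. By \eqref{e:shift} and induction, $\|\psi(X^k)-y_k\mathbf 1\|_1\le Ck$. At least half of the entries of $b$ vanish, so $\|b-y\mathbf 1\|_1\ge\|b\|_1$ for all $y\ge0$. Therefore
\[
\err(X^k)\ge\frac{\|2\psi(X^k)-b\|_1}{\sqrt N\,\|b\|}\ge\frac{L/K-Ck}{\sqrt N\,\|b\|}.
\]
Since $\sqrt N\|b\|\le CL$, this completes the proof of Theorem~\ref{t:net}.\hfill$\square$

\section{Conclusions}\label{s:end}
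The bound $N_a\le L$ limits exact channel recovery, but it does not limit activity detection by group LASSO. At quadratic load, group LASSO nearly coincides with covariance-based NNLS, and twice its solution approximates the channel estimate of a receiver that knows all the powers. Layer-dependent step sizes reduce the depth needed for a fixed accuracy from at least linear in $L$ to logarithmic in $L$.

Our results do not cover $M\ll L$ or strong near--far effects. The network theorem is asymptotic in $L$, and its assumptions are verified here only for Gaussian and binary preambles. As in \cite{shi}, we exhibit good parameters but do not prove that training finds them.

\appendices
\section{Proof of Proposition~\ref{p:rand}}\label{ap:rand}
For a unit vector $v$, the variables $L|s_n^*v|^2-1$ are independent, centered and sub-exponential with an absolute constant. Bernstein's inequality and a $1/4$-net of the sphere \cite{vershynin} show that, for fixed $w$ and $y\ge L$,
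\[
\|\cA(w)\|\le C\big(\|w\|\sqrt y+\|w\|_\infty y\big)/L
\]
with probability at least $1-2e^{-y}$. The choice $w=b$, $y=L$ gives the bound on $\|\Delta\|$. Next take $w=\mathbf 1_T$ and $y=L+2|T|\log(eN/|T|)$. A union bound gives $\|S_T\|^2\le C(1+|T|\log(eN/|T|)/L)$ for all $T$, which implies the third bound in (A2).

We use the following consequence of \cite[Theorem 3.3]{alpt}, stated in \cite[Corollary 1]{fj}. Consider $N'\ge D$ independent centered vectors in $\R^D$ of norm $\sqrt D$, whose one-dimensional marginals have bounded sub-exponential norm. Fix $\tau\in(0,1)$. With probability at least $1-e^{-c\sqrt D}$, the matrix with these columns, divided by $\sqrt D$, has restricted isometry constant below $\tau$ at every order up to $cD/\log^2(eN'/(cD))$. Here $c$ depends only on $\tau$ and the sub-exponential bound.

Apply this with $D=L^2$ to the Hermitian matrices $L(1-1/L)^{-1/2}(s_ns_n^*-I/L)$. They are centered and have Frobenius norm $L$. Their marginals are sub-exponential by the Hanson--Wright inequality for signs and for the sphere, as in \cite[Section II]{fj}. Append independent columns, if needed, so that $N'=\max\{N,L^2\}$. We obtain an integer $k\ge cL^2$ such that, with probability tending to one,
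\begin{equation}\label{e:rip}
\tfrac12\|w\|\le\|\cA(w)\|_F\le2\|w\|\quad\text{for all $2k$-sparse }w .
\end{equation}
The constant $c$ is absolute if $N\le L^2$. Splitting an arbitrary $w$ into $\lceil N/k\rceil$ blocks completes the proof of (A2).

Now let $N_a\le k/100$, and let $\delta$ be nonnegative outside $\mathcal I=\supp b$. Let $J$ consist of $\mathcal I$ and the indices of the $k$ largest entries outside $\mathcal I$. Split the remaining entries, in decreasing order, into blocks of size $k$. The norms of these blocks sum to at most
\[
h:=\frac{\|\delta_{\mathcal I^c}\|_1}{\sqrt k}\le\frac{|\sum_n\delta_n|}{\sqrt k}+\frac{\|\delta\|}{10}.
\]
By \eqref{e:rip}, $\|\delta\|\le2\|\cA(\delta_J)\|_F+h\le2\|\cA(\delta)\|_F+5h$. Since $k\ge L$ for large $L$, we get $\|\delta\|\le14\|\cS(\delta)\|_F$. This is (A3).\hfill$\square$

\section{Proof of Theorem~\ref{t:law}}\label{ap:law}
Let $X$ minimize $f$, and put $t=\psi(X)$ and $R=Y-SX$. The optimality conditions give $X=\diag(t)S^*R/\lambda$, and therefore
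\begin{equation}\label{e:kkt}
R=\lambda B(t)^{-1}Y,\qquad \|s_n^*R\|\le\lambda\ \text{ with equality if }t_n>0 .
\end{equation}
If $t_n>0$, then $B(t)\succeq t_ns_ns_n^*$ gives $1=\|s_n^*B(t)^{-1}Y\|\le\|Y\|/\sqrt{\lambda t_n}$. Hence $\|t\|_\infty\le4\|Y\|^2$.

Since $\epsilon_0\le c$, we may assume that $\|\Delta\|\le1/2$. Take $V=\Sigma^{-1/2}Y$ and $t^\circ=(1+\xi)b/2$. For $M\ge CL$, we have $I/4\preceq VV^*\preceq4I$ with probability at least $1-2e^{-cM}$ \cite{vershynin}. For Hermitian $A$, the variable $\ip{VV^*-I}A$ is centered with variance $\|A\|_F^2/M$. So the projection of $VV^*-I$ onto the range of $\cS$ has mean squared norm at most $N/M$. With probability at least $1-z^{-2}$, its norm is at most $z\sqrt{N/M}$. Neither event depends on $\xi$.

On these events, \eqref{e:bias} and $\|b\|\asymp L/\sqrt N$ show that Lemma~\ref{l:key} applies with $\zeta=C\epsilon_0\|b\|$. We have $\|t\|_\infty\le C$, and (A3) gives $\|\delta\|\le Ka$. By \eqref{e:cake},
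\[
\|\cS(t)\|\le C\big(1+\|t\|\sqrt N/L\big)\le C\big(1+a/\|b\|\big).
\]
Hence $a\le C\epsilon_0(\|b\|+a)$. For small $\epsilon_0$, it follows that $a$, $\|\delta\|$, $\sqrt\Phi$ and $\|2t-b\|$ are all at most $C\epsilon_0\|b\|$.

It remains to bound
\[
2X-X^{\rm or}=2G+\diag(2t-b)S^*V+\diag(b)S^*(I-\Sigma^{-1/2})V .
\]
The last two terms have Frobenius norm at most $C\epsilon_0\|b\|$. Rows with $t_n\le3$ contribute at most $6\Phi$ to $\|G\|_F^2$. For the other rows, $t_n^\circ\le\|\Sigma\|\le3/2$ gives $\|g_n\|\le3t_n\le6\delta_n$. Thus $\|G\|_F\le C\epsilon_0\|b\|$.\hfill$\square$

\section{Proof of Theorem~\ref{t:exact}}\label{ap:exact}
We use a leave-one-out argument. Choose $c_0$ so small that \eqref{e:rip} covers all $w\in\R^N$. Note that $\|b\|_\infty\asymp1/L$. Choose $\tau=\tau_L\ge L^{-1/2}$ with $\tau\log L\to0$ and $\tau\sqrt M/L\to\infty$. With probability tending to one, (A2) and \eqref{e:rip} hold and $\epsilon\le\tau$.

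For each $n$, remove column $n$ from $S$ and solve \eqref{e:gl} with the same $\lambda$ and the data $Y'=Y-s_nx_n^\natural$. Let $t'$ be the row norms of a solution, with $t_n'=0$. Let $R'$ be its residual, which is unique, and put $Q=R'R'^*/\lambda^2$ and $\mu=\tr(Q-I)/L$. The pair $(Y',Q)$ is independent of $(s_n,x_n^\natural)$. By Gaussian concentration, the Hanson--Wright inequality and a union bound, the following hold for all $n$ with probability tending to one:
\begin{gather}
\|x_n^\natural\|^2=b_n+o(1/L),\qquad \|Y'x_n^{\natural*}\|\le C\|Y'\|/\sqrt M,\label{e:loo1}\\
|s_n^*(Q-I)s_n-\mu|\le C\|Q-I\|_F(\log L)/L .\label{e:loo2}
\end{gather}
All the estimates below are uniform in $n$. By \eqref{e:loo1},
\begin{equation}\label{e:loo3}
\|YY^*-Y'Y'^*-b_ns_ns_n^*\|_F=o(1/L).
\end{equation}

Let $b'$ be $b$ with its $n$-th entry set to zero, and let $\Delta'=\Delta-b_ns_ns_n^*$. Theorem~\ref{t:eq} applied to the reduced problem gives $\|\cS(2t'-b')\|_F\le C\tau$. So $B'=B(t')$ satisfies $\|B'-I-\Delta'/2\|_F\le C\tau$. By \eqref{e:kkt}, $B'QB'=Y'Y'^*$. Hence
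\[
\|B'-I\|\le C\tau,\qquad \|Q-I\|_F\le C\|Y'Y'^*-B'^2\|_F\le C\tau .
\]
Also $\|2t'-b'\|\le C\tau$, so $|\supp t'|\ge\|t'\|_1^2/\|t'\|^2\ge cL^2$. Let $w$ be the indicator of $\supp t'$. By \eqref{e:kkt},
\[
0=\ip{Q-I}{\cS(w)}=\mu\|w\|^2+\ip{Q-I}{\cA(w)} .
\]
Thus $|\mu|\le C\tau/L$, and \eqref{e:loo2} gives $|s_n^*Qs_n-1|=o(1/L)$.

Now consider the full problem. Let $t^\circ$ be $t'$ with its $n$-th entry set to $b_n/2$. Put $B=B(t^\circ)=B'+b_ns_ns_n^*/2$ and $V=B^{-1}Y$, so that $E^\circ=0$. Expanding $BQB$ and using \eqref{e:loo3} gives $\|YY^*-BQB\|_F=o(1/L)$. Hence $\|VV^*-Q\|_F=o(1/L)$. For every $w\ge0$, the conditions \eqref{e:kkt} for the reduced problem and \eqref{e:rip} give
\[
\ip{Q-I}{\cS(w-t^\circ)}\le(w_n-t_n^\circ)(s_n^*Qs_n-1)\le o(1/L)\,\|\cS(w-t^\circ)\|_F .
\]
So Lemma~\ref{l:key} applies with $\zeta=o(1/L)$. With \eqref{e:rip}, it yields $|\,\|\hat x_n\|-b_n/2\,|\le2a=o(1/L)$.\hfill$\square$

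\section{Proof of Corollary~\ref{c:zc}}\label{ap:zc}
The shifts of one root form an orthonormal basis, and $|s_i^*s_j|^2=1/L$ for distinct roots. For $\delta\in\R^N$, let $\mu_r$ be its mean over root $r$, and let $\delta'$ be $\delta$ with these means subtracted. Then
\[
\|\cS(\delta)\|_F^2=\|\delta'\|^2+\Big(\sum_n\delta_n\Big)^2\Big/L .
\]
With probability tending to one, every root has at least $L/2$ inactive devices, and the common power $\beta$ is of order $1/L$. Thus $\|\Delta\|_F\le\|b\|=O(1)$. Since $\cA(\mathbf 1)=0$, we have $\Delta=\beta\cA(\mathbf 1_{\supp b}-p\mathbf 1)$. The matrix Bernstein inequality \cite{vershynin} gives $\|\Delta\|=O(\sqrt{(\log L)/L})$ with probability tending to one. By \eqref{e:eq}, the vector $\delta=2\psi(\hat X)-b$ satisfies $\|\cS(\delta)\|_F\to0$ in probability.

If $\mu_r<0$, then $\delta'_n\ge|\mu_r|$ for each inactive device of root $r$. Therefore $L\sum_r(-\mu_r)_+\le2\|\delta'\|_1$, and
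\[
\|\delta\|_1\le\|\delta'\|_1+L\sum_r|\mu_r|\le5\|\delta'\|_1+\Big|\sum_n\delta_n\Big|\le6\sqrt N\,\|\cS(\delta)\|_F=o(L).
\]
Since $\|b\|_1\ge L/K$, the first claim follows. Each misclassified device contributes at least $\beta/2$ to $\|\delta\|_1$, which gives the second.\hfill$\square$

\end{document}
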